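\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem,cite,enumerate}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\slshape}\newtheorem{claim}[theorem]{Claim}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}

\title{\LARGE\bf A Short Proof and a Necessary Correction of a Convergence
Theorem for Quadratic Optimization with Nonlinear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Lazar and Butler introduced a Hessian-free iteration for minimizing a
quadratic cost in $n$ variables under $m$ nonlinear equality constraints. Their
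main theorem asserts local convergence to a Karush-Kuhn-Tucker (KKT) point. This
paper shows that the theorem is false as stated, so it cannot be proven at full
strength. For all $n\ge m+2$ there is a smooth counterexample, valid for every
interpolation coefficient. A corrected theorem is obtained from a single
inequality: under the original hypotheses the iterates are bounded, the KKT
residual tends to zero, and all accumulation points are KKT points. The original
conclusion is recovered in full if $n=m+1$, if the KKT points are countable, or
if the constraints are analytic.
\end{abstract}

\section{INTRODUCTION}
Minimizing a positive definite quadratic cost under nonlinear equality
constraints is a common task, for instance in ellipse fitting and in the control
of electrical machines. Nguyen, Lazar and Butler~\cite{NLB16} proposed an
iteration for it which needs neither multipliers nor Hessians. Their main
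result, \cite[Theorem~IV.4]{NLB16}, states that for a suitable interpolation
coefficient the iterates converge whenever they start near a KKT point. The
argument was carried over to general costs in~\cite{NLB17}.

The iteration is a first-order method of sequential quadratic programming (SQP).
Related methods are analyzed in~\cite{Torrisi}, and their history is described
in~\cite{GF}. Bai and Mei~\cite{BM} prove local linear convergence, but they
require a positive definite reduced Hessian. Schechtman et
al.~\cite[Theorem~3]{STMM} use an exact penalty function, a device that goes back
to Han~\cite{Han}, to show that accumulation points are KKT points. They assume
that a tube around the feasible set is compact, and a separate argument keeps the
iterates inside it. Neither result yields the theorem of~\cite{NLB16}.

This paper shows that the theorem of~\cite{NLB16} is false, and gives a short
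proof of what does follow from its hypotheses. The proof uses the penalty
function of~\cite{STMM}, which is the closest earlier work. The simplification is
an explicit penalty weight for which one inequality both confines the iterates
and drives the residual to zero. We then decide exactly in which dimensions the
original statement is valid: it holds for $n=m+1$ and fails for $n\ge m+2$.

Two further ideas are borrowed. For analytic constraints we use the
\L{}ojasiewicz argument, applied to descent methods in~\cite{AMA} and to other
SQP methods in~\cite{BP}. The counterexample adapts the spiral valley, or
``Mexican hat'', of~\cite{Curry,PdM,AMA}. Besan\c{c}on and Le~\cite{BL} use such a
valley to obtain nonconvergent iterates of unconstrained gradient methods. Here
the valley is built into a constraint, and one constraint defeats every
interpolation coefficient and almost every nearby initial point.

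Section~\ref{sec:not} fixes the notation and Section~\ref{sec:prob} states the
claim under study. The corrected theorems are proven in Section~\ref{sec:proof}.
Section~\ref{sec:ex} contains the counterexample and revisits the applications
of~\cite{NLB16}. Conclusions are drawn in Section~\ref{sec:con}.

\section{NOTATION}\label{sec:not}
We write $\|\cdot\|$ for the 2-norm of a vector or matrix, $\cB(x,r)$ for the open
ball with center $x$ and radius $r$, and $\overline{\cD}$ for the closure of
$\cD$. Gradients of scalar functions are column vectors. A subscript $k$ on a
function means evaluation at the iterate $x_k$. The letter $C$ stands for a
positive constant which is independent of $k$ and may change between occurrences.

\section{PROBLEM FORMULATION}\label{sec:prob}
An affine change of variables brings the problem into the following form, where
$F:\Rset^n\to\Rset^m$ and $1\le m<n$.
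\begin{problem}\label{prb}
\[ \min_x\ x^Tx\quad\text{subject to}\quad F(x)=0 . \]
\end{problem}
Let $J$ be the Jacobian of $F$ and let $T=J^T(JJ^T)^{-1}$. For a coefficient
$\alpha\in(0,1)$, the iteration of~\cite{NLB16} is
\begin{equation}\label{eq:it}
x_{k+1}=\alpha x_k+(1-\alpha)T_kJ_kx_k-T_kF_k .
\end{equation}
Put $h=1-\alpha$ and $p(x)=x-T(x)J(x)x$. The vector $p(x)$ is the orthogonal
projection of $x$ onto $\ker J(x)$, and the range of $T(x)$ is orthogonal to this
kernel. Hence the step $d_k=x_{k+1}-x_k$ satisfies
\begin{equation}\label{eq:step}
\begin{gathered}
d_k=-hp_k-T_kF_k,\qquad J_kd_k=-F_k,\\
\|d_k\|^2=h^2\|p_k\|^2+\|T_kF_k\|^2 .
\end{gathered}
\end{equation}
A point $x$ is a KKT point if $F(x)=0$ and $2x+J(x)^T\lambda=0$ for some
$\lambda$, that is, if $F(x)=0$ and $p(x)=0$. By~\eqref{eq:step}, the KKT points
are exactly the fixed points of~\eqref{eq:it}.

The hypotheses of~\cite{NLB16}, which we call (H), are that $\cD\subseteq\Rset^n$
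is open, convex and invariant under~\eqref{eq:it}, and that
\begin{itemize}
\item $F$, $J$, $TJ$ and $x\mapsto T(x)J(x)x$ are defined and Lipschitz on $\cD$,
\item $T$ is bounded on $\cD$,
\item $\cD$ contains a KKT point $x^*$.
\end{itemize}
The following is Theorem~IV.4 of~\cite{NLB16}.
\begin{claim}\label{clm}
Under (H), one can find $\alpha\in(0,1)$ and $r>0$ with $\cB(x^*,r)\subseteq\cD$
such that the iterates converge to a KKT point for every $x_0\in\cB(x^*,r)$.
\end{claim}

We use two conventions. First, since $\alpha$ is selected after $\cD$, invariance
is understood to hold for each $\alpha$. Second, a limit may lie on the boundary
of $\cD$. There, $F$ and $J$ denote their Lipschitz extensions, which are the
usual values if $F$ is $C^1$ on $\Rset^n$. The maps $T$ and $p$ also extend
continuously, because $(JJ^T)^{-1}=T^TT$ is bounded. The counterexample has
$\cD=\Rset^n$ and depends on neither convention.

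\section{PROPOSED PROOF}\label{sec:proof}
We first locate the gap in the original argument and then give a replacement.

\subsection{The contraction argument}
The proof in~\cite{NLB16} aims to show that successive steps contract. It notes
that $\|(I-T_kJ_k)d_k\|<\|d_k\|$ when $F_k\ne0$. In its inequality~(53) it infers
that the ratio of the two sides is at most a constant $M<1$, and it then chooses
$\alpha$ in terms of $M$. However, a strict inequality for each $k$ gives no such
uniform bound. The ratio equals $1$ at every feasible point that is not a KKT
point, and it is arbitrarily close to $1$ nearby. Section~\ref{sec:counter} shows
that this gap cannot be closed.

\subsection{Proposed argument}
Assume (H). Choose $\beta,\gamma>0$ such that, on $\cD$, $\|T\|\le\beta$ and $J$
has Lipschitz constant $2\gamma$. Define
\begin{gather*}
R=\|x^*\|+1,\qquad \mu=1+2\beta R+(1+\gamma)\beta^2R^2,\\
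V(x)=\|x\|^2+\mu\|F(x)\| .
\end{gather*}
Since $V(x^*)<R^2$, there is a ball $\cB(x^*,r)\subseteq\cD$ on which $V\le R^2$.

\begin{theorem}\label{thm:main}
Assume (H), $0<1-\alpha\le1/(1+\mu\gamma)$ and $x_0\in\cB(x^*,r)$. Then, for all
$k$,
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-h\|p_k\|^2-\|F_k\| .
\end{equation}
Consequently $\|x_k\|\le R$, $\sum_k(h\|p_k\|^2+\|F_k\|)\le R^2$, $d_k\to0$, and
every accumulation point of $(x_k)$ is a KKT point.
\end{theorem}

\begin{proof}
Since $J_kd_k=-F_k$ and $\cD$ is convex and invariant,
\begin{equation}\label{eq:taylor}
\|F_{k+1}\|=\Big\|\int_0^1\!\big(J(x_k+td_k)-J_k\big)d_k\,dt\Big\|
\le\gamma\|d_k\|^2 .
\end{equation}
Suppose that $V_k\le R^2$, as is the case for $k=0$. Then $\|x_k\|\le R$ and,
since $\mu\ge1$, $(1+\mu\gamma)\|F_k\|\le(1+\gamma)R^2$.
Using~\eqref{eq:step}, \eqref{eq:taylor} and $x_k^Tp_k=\|p_k\|^2$, we get
\begin{align*}
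V_{k+1}-V_k&\le2x_k^Td_k+(1+\mu\gamma)\|d_k\|^2-\mu\|F_k\|\\
&\le-\big(2-(1+\mu\gamma)h\big)h\|p_k\|^2\\
&\quad-\big(\mu-2\beta R-(1+\gamma)\beta^2R^2\big)\|F_k\|\\
&\le-h\|p_k\|^2-\|F_k\| .
\end{align*}
In particular $V_{k+1}\le R^2$, so~\eqref{eq:descent} holds for all $k$ by
induction. Summing it and using $V\ge0$ bounds the series. Thus $p_k$, $F_k$ and
$d_k$ tend to zero, and by continuity $p$ and $F$ vanish at every accumulation
point.
\end{proof}

This completes the proof of the corrected theorem. The rest of this section gives
conditions under which there is only one accumulation point.

\begin{lemma}\label{lem:capture}
Let $y$ be an accumulation point of $(x_k)$, let $\delta>0$, and let
$\varepsilon_k\ge0$ be summable. If $\|d_k\|\le\varepsilon_k$ whenever
$x_k\in\cB(y,\delta)$, then $x_k\to y$.
\end{lemma}

\begin{proof}
Given $0<\delta'\le\delta$, choose $j$ with
$\|x_j-y\|+\sum_{k\ge j}\varepsilon_k<\delta'$. By induction,
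$x_k\in\cB(y,\delta')$ for all $k\ge j$.
\end{proof}

\begin{theorem}\label{thm:full}
In the setting of Theorem~\ref{thm:main}, the iterates converge to a KKT point,
and so Claim~\ref{clm} holds, in each of the following cases:
\begin{enumerate}[(a)]
\item $\overline{\cD}$ contains at most countably many KKT points,
\item $n=m+1$,
\item $F$ is real analytic on a neighborhood of $\overline{\cD}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), suppose that $(x_k)$ does not converge, and let $\bar x$ be an
accumulation point. We begin with a classical observation,
cf.~\cite{Ostrowski}. For any small $\delta>0$ the sequence leaves
$\cB(\bar x,\delta)$ infinitely often. Take ever later stretches of it whose
first points tend to $\bar x$ and which end at the first exit from this ball.
Since $d_k\to0$, their last points tend, along a subsequence, to some $\hat x$
with $\|\hat x-\bar x\|=\delta$. The steps within these stretches tend to zero,
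so compactness gives, for every vector $u$:
\begin{itemize}
\item[$(*)$] each number between $u^T\bar x$ and $u^T\hat x$ equals $u^Tz$ for
some accumulation point $z$ with $\|z-\bar x\|\le\delta$.
\end{itemize}

(a) With $u=\hat x-\bar x$, property $(*)$ yields uncountably many KKT points, a
contradiction.

(b) Let $u$ span $\ker J(\bar x)$, so that $v\mapsto(J(\bar x)v,u^Tv)$ is
invertible. For $x,z\in\overline{\cD}\cap\cB(\bar x,2\delta)$, the vectors
$F(x)-F(z)$ and $J(\bar x)(x-z)$ differ by at most $4\gamma\delta\|x-z\|$. If
$\delta$ was chosen small enough, such points therefore satisfy
\begin{equation}\label{eq:chart}
\|x-z\|\le C\big(\|F(x)-F(z)\|+|u^T(x-z)|\big).
\end{equation}
As $F(\bar x)=F(\hat x)=0$, this shows $u^T\bar x\ne u^T\hat x$. Let $y$ be a
point given by $(*)$ for the midpoint of these two numbers. If $x_k$ is close
enough to $y$, then $(*)$ gives a KKT point $z$ with $u^Tz=u^Tx_k$, and
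\eqref{eq:chart} gives $\|x_k-z\|\le C\|F_k\|$. Since $p$ is Lipschitz and
$p(z)=0$, we get $\|p_k\|\le C\|F_k\|$ and hence $\|d_k\|\le C\|F_k\|$. This bound
is summable, so $x_k\to y$ by Lemma~\ref{lem:capture}, a contradiction.

(c) We use the \L{}ojasiewicz inequality~\cite{Loj,AMA}: if $L$ is real analytic
near $\bar w$, there are $\nu\in[1/2,1)$ and $C>0$ such that
$|L(w)-L(\bar w)|^\nu\le C\|\nabla L(w)\|$ for all $w$ near $\bar w$.

Let $y$ be an accumulation point. Take $L(x,\lambda)=\|x\|^2+\lambda^TF(x)$,
$w_k=(x_k,-2T_k^Tx_k)$ and $\bar w=(y,-2T(y)^Ty)$. Then
$\nabla L(w_k)=(2p_k,F_k)$ and $L(\bar w)=\|y\|^2$. Put
\[ W_k=V_k-\|y\|^2,\qquad a_k=(h\|p_k\|^2+\|F_k\|)^{1/2}. \]
By Theorem~\ref{thm:main}, $W_k$ decreases to $0$, $W_k-W_{k+1}\ge a_k^2$ and
$\|d_k\|\le Ca_k$. Moreover $W_k\le|L(w_k)-L(\bar w)|+C\|F_k\|$. Since $F_k$ is
bounded and $\nu\ge1/2$, for $x_k$ near $y$ we obtain
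\[ W_k^\nu\le C(\|p_k\|+\|F_k\|+\|F_k\|^\nu)\le Ca_k . \]
If $W_k=0$, then $d_k=0$. Otherwise, by concavity,
\[ W_k^{1-\nu}-W_{k+1}^{1-\nu}\ge(1-\nu)W_k^{-\nu}a_k^2\ge\|d_k\|/C . \]
The left side is nonnegative and summable over all $k$, so
Lemma~\ref{lem:capture} gives $x_k\to y$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
The first example refutes Claim~\ref{clm}. The second shows that the applications
in~\cite{NLB16} are nevertheless covered.

\subsection{A constraint with a spiral valley}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $n\ge m+2$. There are a $C^\infty$ map $F$ and a global minimizer $x^*$ of
Problem~\ref{prb} such that (H) holds with $\cD=\Rset^n$, and such that for every
$\alpha\in(0,1)$ the iterates fail to converge for almost every $x_0$ in some
neighborhood of $x^*$.
\end{theorem}

\begin{proof}
It suffices to treat $n=3$, $m=1$. In general, use the constraint $(F(x'),x'')$
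for $(x',x'',x''')\in\Rset^3\times\Rset^{m-1}\times\Rset^{n-m-2}$. Then (H) is
preserved, $(x^*,0,0)$ is a global minimizer, and $x'$ follows the
three-dimensional iteration.

\emph{Step 1: the constraint.} Let $e=(0,0,1)^T$. Take a smooth
$\chi:\Rset\to[0,1]$ with $\chi(t)=1$ for $t\le1/2$ and $\chi(t)=0$ for
$t\ge3/4$, and put
\[ G(x)=e^Tx-1+\int_0^{\|x-e\|}t\chi(t)\,dt . \]
Then $G(x)\le(\|x\|^2-1)/2$, with equality on $\cB(e,1/2)$. Also $G$ is smooth,
$\|\nabla G-e\|\le3/4$, and $G$ is affine outside a ball.

Off the axis $\Rset e$, let $\theta(x)$ be the azimuth of $x$, and let $s(x)$ be
the angle between $x$ and $e$ minus $1/4$. The gradients of $s$ and $\theta$ are
nonzero and orthogonal, and $\|\nabla s\|=1/\|x\|$. The circle
$\Gamma=\{\|x\|=1,\ s=0\}$ lies in $\cB(e,1/2)$. For $s\ne0$ define
\[ \varphi=s^{-2}-\theta,\qquad f=\varepsilon\exp(-s^{-2}+2\sin\varphi), \]
and set $f=0$ where $s=0$. Off the axis, $f$ is smooth, and all its derivatives
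vanish where $s=0$. Let $\kappa:\Rset^3\to[0,1]$ be smooth, equal to $1$ near
$\Gamma$, and compactly supported off the axis. Fix $\varepsilon>0$ so small that
$\|\nabla(\kappa f)\|\le1/8$, and define
\[ F=G-\kappa f . \]
This function is smooth and affine outside a ball, and $\|\nabla F\|\ge1/8$.
Hence $\|T\|\le8$, and $F$, $J$, $TJ$ and $TJx$ have bounded derivatives on
$\Rset^3$. Since $F<0$ on $\cB(0,1)$ and $F=0$ on $\Gamma$, any $x^*\in\Gamma$ is
a global minimizer, and thus a KKT point. So (H) holds.

\emph{Step 2: one iteration near $\Gamma$.} Fix any $\alpha\in(0,1)$. A
superscript $+$ denotes the value after one iteration, and all $O$ and $o$ terms
are uniform as $\dist(x,\Gamma)\to0$. Near $\Gamma$ we have
$F=(\|x\|^2-1)/2-f$ and $\nabla F=x-\nabla f$. Also $x^T\nabla f=0$, because $f$
is constant along rays. Therefore~\eqref{eq:it} reads
\begin{gather*}
x^+=\alpha x+c\nabla F=(\alpha+c)(x-\tau\nabla f),\\
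c=\frac{h\|x\|^2-F}{\|x\|^2+\|\nabla f\|^2}\to h,\qquad
\tau=\frac{c}{\alpha+c}\to h .
\end{gather*}
The functions $s$, $f$ and $\varphi$ are constant along rays, so their new values
are their values at $x-\tau\nabla f$. In other words, they undergo an exact
gradient step. For $s\ne0$,
\begin{equation}\label{eq:grad}
\nabla f=2f\big((1-2\cos\varphi)s^{-3}\nabla s-\cos\varphi\,\nabla\theta\big).
\end{equation}
The two coefficients cannot both vanish, so
$0<\|\nabla f\|=O(f|s|^{-3})=o(|s|)$. Consequently $s$ changes only by a factor
$1+o(1)$ along the segment from $x$ to $x-\tau\nabla f$. In particular
$s^+\ne0$, and the Hessian of $\varphi$ is $O(s^{-4})$ on this segment, for any
local branch of $\theta$. Taylor's formula, \eqref{eq:grad} and
$\nabla\varphi=-2s^{-3}\nabla s-\nabla\theta$ now give
\begin{align}
\varphi^+-\varphi&=-\tau\nabla\varphi^T\nabla f+O(f^2s^{-10})\nonumber\\
&=4hfs^{-6}\big(1-2\cos\varphi+o(1)\big).\label{eq:phase}
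\end{align}

\emph{Step 3: the iterates stay near $\Gamma$.} The Hessian of $f$ is $o(1)$, so
\[ f^+=f-(h+o(1))\|\nabla f\|^2\le f . \]
Projecting $x=\nabla F+\nabla f$ onto $\ker J$ gives $\|p\|\le\|\nabla f\|$.
Hence, by~\eqref{eq:step} and~\eqref{eq:taylor},
\[ |F^+|\le\gamma(\|\nabla f\|^2+64F^2)=o(f+|F|). \]
Thus $E=\max\{f,|F|\}$ satisfies $E^+\le E$ near $\Gamma$. Fix a tube
$N=\{\dist(x,\Gamma)\le\delta\}$ on which this inequality and Step~2 apply. On
$N$, the continuous function $E$ vanishes exactly on $\Gamma$. Since $\Gamma$
consists of fixed points, there is $\delta'\in(0,\delta)$ such that $x^+\in N$
whenever $\dist(x,\Gamma)<\delta'$. Let $\eta>0$ be the minimum of $E$ on
$\{\delta'\le\dist(x,\Gamma)\le\delta\}$. Then
\[ U=\{x:\dist(x,\Gamma)<\delta',\ E(x)<\eta\} \]
is an open neighborhood of $\Gamma$ which is invariant under~\eqref{eq:it}.

\emph{Step 4: there is no limit.} Let $x_0\in U$ with $s_0\ne0$, which excludes
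only a set of measure zero. Then $x_k\in U$ and $s_k\ne0$ for all $k$. Suppose
that $x_k\to y$. Then $y\in N$ is a fixed point, so $y$ is a multiple of
$\nabla F(y)=y-\nabla f(y)$. As $y\ne0$ and $y^T\nabla f(y)=0$, this forces
$\nabla f(y)=0$, and hence $s(y)=0$. With a continuous branch of $\theta$ near
$y$, it follows that
\[ \varphi_k=s_k^{-2}-\theta_k\to+\infty . \]
Since also $F(y)=0$, we have $y\in\Gamma$. By~\eqref{eq:phase} there is therefore
a $k_0$ such that, for $k\ge k_0$,
\begin{gather*}
|\varphi_{k+1}-\varphi_k|<1/2,\\
\varphi_{k+1}<\varphi_k\quad\text{whenever}\quad\cos\varphi_k\ge3/4 .
\end{gather*}
Choose an integer $j$ with $2\pi j\ge\varphi_{k_0}$, and let $k\ge k_0$ be the
first index with $\varphi_{k+1}>2\pi j$. Then $2\pi j-1/2<\varphi_k\le2\pi j$, so
$\cos\varphi_k>3/4$. This gives $\varphi_{k+1}<\varphi_k\le2\pi j$, a
contradiction.
\end{proof}

\begin{remark}
Every ball around $x^*$ contains such initial points, so no choice of $\alpha$
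and $r$ satisfies Claim~\ref{clm}. The example also shows that the claim is not
rescued by assuming that $x^*$ is a minimizer, and that ``analytic'' cannot be
weakened to $C^\infty$ in Theorem~\ref{thm:full}(c).
\end{remark}

\subsection{Ellipse fitting and torque control}
Both applications in~\cite{NLB16} have one constraint $F(x)=x^THx-b$, with $H$
symmetric and $b\ne0$. Here no convex invariant set has to be found. Let $x^*$ be
any feasible point, and take $R=\|x^*\|+1$, $\gamma=\|H\|$ and $\beta=R/|b|$.
Define $\mu$ and $V$ as before.

Inequality~\eqref{eq:taylor} holds for every step, since $J$ is globally
Lipschitz with constant $2\gamma$. If $V(x)\le R^2$, then $\mu\ge2R^2/|b|$ gives
$|F(x)|\le|b|/2$. Hence $|J(x)x|=2|F(x)+b|\ge|b|$, so that $T(x)$ is defined and
$\|T(x)\|\le\beta$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:full}(c)
therefore apply on the compact set $\{V\le R^2\}$. The iterates converge to a KKT
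point whenever $V(x_0)\le R^2$ and $0<1-\alpha\le1/(1+\mu\gamma)$.

\section{CONCLUSIONS}\label{sec:con}
The convergence theorem of~\cite{NLB16} holds for $n=m+1$ and is false for all
$n\ge m+2$. In every dimension its hypotheses imply, through one descent
inequality, that for $\alpha$ close to $1$ the iterates approach the set of KKT
points. They converge to a single KKT point if that set is countable or if the
constraints are analytic, which includes both of the original applications.

\begin{thebibliography}{99}
\bibitem{NLB16} T.~T. Nguyen, M.~Lazar, and H.~Butler, ``An algorithm for solving
quadratic optimization problems with nonlinear equality constraints,''
arXiv:1603.05117, 2016.
\bibitem{NLB17} T.~T. Nguyen, M.~Lazar, and H.~Butler, ``A method to guarantee
local convergence for sequential quadratic programming with poor Hessian
approximation,'' arXiv:1704.03064, 2017.
\bibitem{Torrisi} G.~Torrisi, S.~Grammatico, R.~S. Smith, and M.~Morari, ``A
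projected gradient and constraint linearization method for nonlinear model
predictive control,'' arXiv:1610.06834, 2016.
\bibitem{GF} F.~Goyens and F.~Feppon, ``The Riemannian landing method: From
projected gradient flows to SQP,'' arXiv:2603.24309, 2026.
\bibitem{BM} Y.~Bai and S.~Mei, ``Analysis of sequential quadratic programming
through the lens of Riemannian optimization,'' arXiv:1805.08756, 2018.
\bibitem{STMM} S.~Schechtman, D.~Tiapkin, M.~Muehlebach, and \'E.~Moulines,
``Orthogonal directions constrained gradient method: From non-linear equality
constraints to Stiefel manifold,'' arXiv:2303.09261, 2023.
\bibitem{Han} S.-P. Han, ``A globally convergent method for nonlinear
programming,'' \emph{J. Optim. Theory Appl.}, vol.~22, pp.~297--309, 1977.
\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the
iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.},
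vol.~16, no.~2, pp.~531--547, 2005.
\bibitem{BP} J.~Bolte and E.~Pauwels, ``Majorization-minimization procedures and
convergence of SQP methods for semi-algebraic and tame programs,''
arXiv:1409.8147, 2014.
\bibitem{Curry} H.~B. Curry, ``The method of steepest descent for non-linear
minimization problems,'' \emph{Quart. Appl. Math.}, vol.~2, pp.~258--261, 1944.
\bibitem{PdM} J.~Palis and W.~de Melo, \emph{Geometric Theory of Dynamical
Systems}. Springer, 1982.
\bibitem{BL} M.~Besan\c{c}on and T.~Q. Le, ``On the iterate convergence of
AdaGrad for generalized smooth convex optimization,'' arXiv:2608.00482, 2026.
\bibitem{Ostrowski} A.~M. Ostrowski, \emph{Solution of Equations and Systems of
Equations}, 2nd~ed. Academic Press, 1966.
\bibitem{Loj} S.~\L{}ojasiewicz, \emph{Ensembles semi-analytiques}. IHES lecture
notes, 1965.
\end{thebibliography}

\end{document}
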